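# Missing the Shark Fin – Exact Error Exponents of the Multiple Filter Test for Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messer and Schneider bounded the probability $\beta$ that the filtered derivative misses a rate change by $1-F(A-Q)$. Here $A$ is the height of the shark fin function, $Q$ is the threshold and $F$ is the standard normal distribution function. We determine how far this bound can be improved on the exponential scale.

In their Gaussian approximation, with equal variances, a sufficiently long record and a level bounded away from one,
$$\log\beta\sim-\tfrac12\sum_{j\ge0}\big(A-(2j+1)Q\big)_+^2$$
as $A\to\infty$ with $\liminf A/Q>1$. Their bound is the first term, and it is sharp exactly up to $A=3Q$.

We then treat renewal processes with one fixed change, life time densities and a Cramér-type condition, where the smallest and the largest window add up to at most half of the record. With known scaling, we find the exact exponent of the multiple filter test. It depends on the windows only through their greatest common divisor. If two windows are incommensurable, no test of constant rate has a better exponent. With estimated scaling this remains true if the life times have all exponential moments. For Poisson and Gamma processes it fails: the exponent is of order $1/Q$ for $Q\ge1$, however long the record is. One additional rejection rule restores the full exponent.

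## 1 Introduction

The filtered derivative, or moving sum, detects rate changes in a point process by comparing event counts in adjacent windows. Its null behavior for renewal processes was studied by Steinebach and Eastwood (1995). Messer et al. (2014) combined several window sizes into the multiple filter test (MFT).

Messer and Schneider (2017), referred to as MS, described the statistic near a change point as a deterministic shark fin plus Gaussian noise. By evaluating it at the change point alone, they obtained a bound for the detection probability. The same one-point calculation for sequences appears in Bertrand et al. (2011, Remark 3.1).

Later work established consistency and localization rates (Eichinger and Kirch, 2018; Kirch and Klein, 2023). Kirch and Klein remark that tests designed for a single change often have better power. For an online moving sum and a transient signal, approximations of the power are reviewed by Noonan (2021). We know of no earlier result that gives the true decay rate of the probability that the filtered derivative misses a change.

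This paper gives matching upper and lower bounds for that rate. The underlying observation is that a fluctuation which hides the fin creates new fins one window further away. If these are high enough, they have to be hidden as well.

In the Gaussian approximation this leads to a series whose first term is the bound of MS (section 2). For a fixed change in a light-tailed renewal process, the effect spreads over the whole record. The exponent is then governed by the arithmetic of the windows, and it can equal the best exponent of all tests (section 3). Estimating the scaling opens a cheaper route to a miss when the life times have exponential tails (section 4).

Comparing tests by their type II error exponents goes back to Hodges and Lehmann (1956). Many omnibus tests are optimal in this sense (Kallenberg and Kourouklis, 1992; Nikitin, 1995). The filtered derivative differs from those tests because it can be blind to some non-constant rates.

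We use the following known ideas.

- The bound for arbitrary tests is Stein's change of measure argument (Chernoff, 1956).
- The rate function for renewal counts is that of Glynn and Whitt (1994) and Puhalskii and Whitt (1997).
- Life times of macroscopic length occur in the large deviation bounds of Lefevere et al. (2011).
- Lemma 3.2 is a second-difference analogue of the periodicity theorem of Fine and Wilf (1965).

## 2 The Detection Probability in the Gaussian Approximation

### 2.1 Notation and the known bound

Let $\Phi_1,\Phi_2$ be independent renewal processes started at zero. Their life times $\xi_{i,k}$ are positive, with mean $\mu_i$ and variance $\sigma_i^2\in(0,\infty)$. As in Construction 2.3 of MS, we fix $0<c<T$ and observe
$$\Phi^{(n)}=\Phi_1|_{(0,nc]}\cup\Phi_2|_{(nc,nT]}.$$
Put $\lambda_i=1/\mu_i$ and $v_i=\sigma_i^2/\mu_i^3$. Unless stated otherwise, $\lambda_1\ne\lambda_2$. The step functions $\lambda(t)$ and $v(t)$ take the values with index 1 for $t\le c$ and those with index 2 afterwards. The symbol $\sim$ means that a ratio tends to one.

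Let $H\subset(0,T/2]$ be a finite set of windows, with minimum $\underline h$ and maximum $\bar h$. For $t\in\tau_h=[h,T-h]$ set
$$\nabla_hf(t)=f(t+h)-2f(t)+f(t-h),\qquad s_{h,t}^2=\int_{t-h}^{t+h}v(u)\,du .$$
Let $nf_n(t)$ be the number of events of $\Phi^{(n)}$ in $(0,nt]$. The filtered derivatives with known and with estimated scaling are
$$D_{h,t}=\frac{\sqrt n\,\nabla_hf_n(t)}{s_{h,t}},\qquad G_{h,t}=\frac{n\nabla_hf_n(t)}{\hat s_{h,t}},\qquad \hat s_{h,t}^2=nh\Big(\frac{\hat\sigma_{le}^2}{\hat\mu_{le}^3}+\frac{\hat\sigma_{ri}^2}{\hat\mu_{ri}^3}\Big).$$
The estimators are the sample means and variances of the life times with both end points in the window half $(n(t-h),nt]$ or $(nt,n(t+h)]$. The value given to $G$ when a half contains fewer than three events does not affect our results.

The MFT rejects if the absolute value of its statistic exceeds a threshold $Q_h>0$ for some $h\in H$ and $t\in\tau_h$. We assume $Q_h\ge Q:=Q_{\bar h}$, which holds for instance for a common threshold. The probabilities of no rejection are denoted by $\beta_D^{(n)}$ and $\beta_G^{(n)}$.

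Let $W$ be a standard Brownian motion and $X_t=\sqrt n\int_0^t\lambda+\int_0^t\sqrt v\,dW$. The approximation of $D$ in MS is
$$\nabla_hX(t)/s_{h,t}=\Lambda_{h,t}+L_{h,t},$$
where the mean $\Lambda$ is the shark fin function and $L$ is centered with unit variance. Set
$$\beta=P\big(|\Lambda_{h,t}+L_{h,t}|\le Q_h\text{ for all }h,t\big),\qquad 1-\alpha=P\big(|L_{h,t}|\le Q_h\text{ for all }h,t\big).$$
For $c\in\tau_{\bar h}$, the bound in section 2.3 of MS reads
$$\beta\le1-F(A-Q),\qquad A=|\lambda_2-\lambda_1|\sqrt{\frac{n\bar h}{v_1+v_2}}. \tag{1}$$
For fixed parameters its right hand side is $e^{-nE_0+o(n)}$, where
$$E_0=\frac{\bar h(\lambda_2-\lambda_1)^2}{2(v_1+v_2)}.$$

### 2.2 The sharp bound

**Definition 2.1.** Let $w_i=\sqrt{v_i/(v_1+v_2)}$, $k_1=\lfloor c/\bar h\rfloor$, $k_2=\lfloor(T-c)/\bar h\rfloor$ and $\Psi_k(u,q)=\sum_{j=0}^{k-1}(u-jq)_+^2$. For $A>Q$ define $R>0$ by
$$R^2=\min\Big\{\Psi_{k_1}(u_1,\sqrt2Q)+\Psi_{k_2}(u_2,\sqrt2Q)\;:\;u_i\ge0,\ w_1u_1+w_2u_2=A-Q\Big\}.$$

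If $c\in\tau_{\bar h}$, the terms with $j=0$ and the Cauchy–Schwarz inequality give $R\ge A-Q$.

**Theorem 2.2.** *Let $c\in\tau_{\bar h}$ and $A>Q$.*

*(a) We have $\beta\le1-F(R)$.*

*(b) Fix $H,v_1,v_2$, and let the other parameters vary so that $A\to\infty$, $\liminf A/Q>1$ and $\limsup\alpha<1$. Suppose that each of $c/\bar h$ and $(T-c)/\bar h$ is integer valued or tends to infinity. Then $\log\beta\sim-R^2/2$.*

The proof is in Appendix A.1. It shows that a cheapest way to miss the change is for the data to imitate a staircase whose steps are each just too low to be detected.

**Corollary 2.3.** *Assume the conditions of Theorem 2.2(b).*

*(a) Let $k_1,k_2\ge2$ and $A/Q\to a\in(1,\infty]$. Then (1) is sharp, in the sense that $\log\beta\sim\log(1-F(A-Q))$, if and only if*
$$a\le1+\frac{\sqrt2}{\max(w_1,w_2)}.$$
*For $v_1=v_2$ this condition is $a\le3$.*

*(b) Let $v_1=v_2$ and $k_1,k_2\ge A/(2Q)$. Then*
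$$\log\beta\sim-\tfrac12\sum_{j\ge0}\big(A-(2j+1)Q\big)_+^2 .$$
*If also $A/Q\to\infty$, then $\log\beta\sim-A^3/(12Q)$.*

**Proof.** (a) Put $q=\sqrt2Q/(A-Q)$. By homogeneity, $R^2/(A-Q)^2$ is the minimum of $\sum_i\Psi_{k_i}(u_i,q)$ subject to $u_i\ge0$ and $w_1u_1+w_2u_2=1$. The terms with $j=0$ add up to $1+|u-w|^2$. If $\lim q\ge\max w_i$, the choice $u=w$ gives $1+o(1)$. Otherwise the sum of $|u-w|^2$ and the terms with $j=1$ is bounded away from zero.

(b) With untruncated sums the problem is convex and symmetric, so $u_1=u_2=(A-Q)/\sqrt2$ is a minimizer. The terms with $j\ge k_i$ vanish near this point, so it also minimizes the truncated problem. The last claim follows by comparing the sum with an integral. $\square$

## 3 The Error Exponent in Case of a Fixed Change

We now fix all parameters and let $n\to\infty$. Weak convergence says nothing about exponentially small probabilities, so we work with the point process itself.

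### 3.1 Invisible rate profiles

Let $\psi_i(\theta)=\log\mathbb E\,e^{\theta\xi_{i,1}}$ and $\Theta_i=\{\psi_i<\infty\}$. Let $U_i$ be the open interval of all $x>0$ for which $1/x$ is interior to the convex hull of the support of $\xi_{i,1}$. We use two conditions.

**(C)** Both life time laws have densities, both sets $\Theta_i$ are open, and $\lambda_1,\lambda_2\in U_1\cap U_2$.

**(W)** Either $H$ has one element, or $\underline h+\bar h\le T/2$.

Condition (C) holds for all Gamma laws, and for Weibull laws with shape at least one. Define the convex function
$$I_i(x)=\sup_{\theta\in\Theta_i}\big(\theta-x\psi_i(\theta)\big),\qquad x\ge0 .$$
We recall some standard facts on regular exponential families. For $x\in U_i$ there is a unique $\theta$ with $\psi_i'(\theta)=1/x$. The *tilted law*, with density $e^{\theta y-\psi_i(\theta)}$ relative to the law of $\xi_{i,1}$, has mean $1/x$ and relative entropy $I_i(x)/x$. The derivative $I_i'(x)=-\psi_i(\theta)$ is continuous, strictly increasing and zero at $\lambda_i$. Outside the closure of $U_i$ we have $I_i=\infty$.

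**Definition 3.1.** A *profile* is a step function $r:[0,T]\to[0,\infty)$ with finitely many steps. Its cost is
$$\mathcal I(r)=\int_0^cI_1(r(t))\,dt+\int_c^TI_2(r(t))\,dt.$$
It is *invisible for $H$* if its primitive $f(t)=\int_0^tr$ satisfies $\nabla_hf=0$ on $\tau_h$ for all $h\in H$. Set
$$E(H)=\inf\{\mathcal I(r):r\text{ invisible for }H\},\qquad E_*=\min_{x\ge0}\big(cI_1(x)+(T-c)I_2(x)\big).$$

Constants are invisible, so $E(H)\le E_*$. The minimizer $x_*$ of the second problem lies strictly between $\lambda_1$ and $\lambda_2$. Hence $I_1'(x_*)$ and $I_2'(x_*)$ are nonzero and have opposite signs.

We call $H$ *commensurable* if it generates an additive group of the form $g\mathbb Z$ with $g>0$. Then $g$ is the greatest common divisor of the windows. Otherwise two windows have an irrational ratio, and the group is dense.

**Lemma 3.2.** *Assume (W). Let $f:[0,T]\to\mathbb R$ be nondecreasing, with $\nabla_hf=0$ on $\tau_h$ for all $h\in H$. If $H$ is commensurable, then $\nabla_gf=0$ on $\tau_g$. Otherwise $f$ is affine.*

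**Proof.** The case of one window is trivial. Put $a=\underline h$. Along each progression of step $a$, the function $f$ is affine, and we extend it to $\mathbb R$ accordingly. Then $f(t)=p(t)+tq(t)$, where $q(t)=(f(t+a)-f(t))/a$ and both $p$ and $q$ are bounded and $a$-periodic.

Let $h\in H$. The function $\nabla_hf$ is also affine along these progressions. It vanishes on $\tau_h$, which has length at least $2a$, and therefore on $\mathbb R$. So $f(t)=p_h(t)+tq_h(t)$ with bounded $h$-periodic functions $p_h,q_h$.

Comparing the two representations shows that $q(t)-q_h(t)\to0$ as $t\to\infty$. The $a$-periodic function $q(t+h)-q(t)$ thus tends to zero, so it vanishes. Then $q-q_h$ is periodic and tends to zero. This gives $q=q_h$ and $p=p_h$.

Every element of the group generated by $H$ is therefore a period of $p$ and $q$, which settles the commensurable case. Since $f$ is monotone on $[0,T]$, both $p$ and $q$ have a point of continuity. If the group is dense, they are constant. $\square$

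**Theorem 3.3.** *Assume (C) and (W), and let $c\in(0,T)$. Then*
$$-\frac1n\log\beta_D^{(n)}\longrightarrow E(H)=\begin{cases}E(\{g\})&\text{if $H$ is commensurable},\\ E_*&\text{otherwise.}\end{cases}$$

The proof is in Appendix A.3. The exponent does not depend on the thresholds, and the windows enter only through $g$.

### 3.2 Comparison with all other tests

The null hypothesis is a constant rate. As in Corollary 3.4 of MS, the life time law may still change. We call a sequence of tests *valid* if its rejection probability has upper limit less than one for every pair of laws that satisfies (C) and $\mu_1=\mu_2$. This includes every test of asymptotic level below one, even if it is designed with knowledge of $c$ and of the alternative.

**Theorem 3.4.** *Assume (C).*

*(a) The miss probabilities $\beta^{(n)}$ of every valid sequence of tests satisfy $\limsup-\frac1n\log\beta^{(n)}\le E_*$.*

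*(b) Let $H$ be commensurable and satisfy (W). Then*
$$E(H)\ge\Big(1-\frac g{\min(c,T-c)}\Big)E_* ,$$
*and $E(H)=E_*$ if and only if $g$ divides both $c$ and $T$.*

*(c) Let $H=\{a,b\}$ with $a/b$ irrational. Then $-\frac1n\log\beta_D^{(n)}\to E_*$ for every $c\in(0,T)$ if and only if $a+b\le T/2$.*

The proof is in Appendix A.4. Thus two incommensurable windows attain the best possible exponent, however short they are.

For Poisson processes, $I_i(x)=x\log(x/\lambda_i)-x+\lambda_i$ and
$$E_*=c\lambda_1+(T-c)\lambda_2-T\lambda_1^{c/T}\lambda_2^{1-c/T}.$$
If $c=T/2$, then $E_*/E_0\ge T/(2\bar h)$. The exponent of (1) can therefore be too small by an arbitrarily large factor.

Figure 3A of MS has Poisson rates $1$ and $20$, with $T=1000$, $c=500$ and $h=150$. There $E_0\approx1289$ and $E_*\approx6028$. The window $150$ alone does not attain $E_*$. The set $\{100,150\}$ does, because $g=50$.

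## 4 Long Pauses – The Price of Estimating the Scaling

A single life time of order $n$ raises $\hat s$ from order $\sqrt n$ to order $n$, which is the order of the signal. Whether this matters depends on the tails. Consider the following condition, which holds for all Gamma laws.

**(P)** There is $B<\infty$ such that both life time densities are at least $e^{-By}$ for all large $y$.

**Theorem 4.1.** *Assume (C).*

*(a) If (W) holds and $\Theta_1=\Theta_2=\mathbb R$, then $-\frac1n\log\beta_G^{(n)}\to E(H)$.*

*(b) If (P) holds, there is a constant $C$, depending only on $H$ and the two laws, such that for all $T\ge2\bar h$, $c\in\tau_{\bar h}$ and $Q\ge1$,*
$$\frac1{CQ}\le\liminf_{n\to\infty}-\frac1n\log\beta_G^{(n)}\le\limsup_{n\to\infty}-\frac1n\log\beta_G^{(n)}\le\frac CQ .$$

*(c) Modify the test based on $G$ so that it also rejects if $n|\nabla_hf_n(t)|>n^{3/4}$ for some $h,t$. If (W) holds, the modified test has exponent $E(H)$.*

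The proof is in Appendix A.5. In part (b) the exponent stays bounded as the record grows, whereas $E_*$ grows linearly in $T$ for fixed $c/T$. For large $Q$ it even falls below $E_0$. Read as a statement about exponents, (1) therefore does not carry over to $G$, even for Poisson processes.

Under a constant rate, $n\nabla_hf_n$ is uniformly of order $\sqrt n$ in probability. The rule in (c) therefore leaves the asymptotic level unchanged.

## 5 Summary

In the Gaussian approximation, under the conditions of Corollary 2.3, the one-point bound of MS has the correct exponent up to a critical fin height. This height is $3Q$ for equal variances, and it decreases towards $(1+\sqrt2)Q$ as the variances separate. Beyond it, the correct exponent is $R^2/2$.

For a fixed change under (C) and (W), the exponent with known scaling is the cost of the cheapest invisible profile. With incommensurable windows, no valid test improves on it. The usual estimator of the scaling preserves this exponent when all exponential moments exist, but not in general for Gamma life times.

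These results concern one change point and the logarithm of very small error probabilities. They do not assert optimal power against local alternatives, and sections 3 and 4 do not cover heavy tails.

## References

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Bertrand, P. R., Fhima, M. and Guillin, A. (2011). Off-line detection of multiple change points by the filtered derivative with p-value method. *Sequential Anal.* 30. arXiv:1003.4148.

Chernoff, H. (1956). Large-sample theory: parametric case. *Ann. Math. Statist.* 27.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24.

Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16.

Glynn, P. W. and Whitt, W. (1994). Large deviations behavior of counting processes and their inverses. *Queueing Syst.* 17.

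Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.* 27.

Kallenberg, W. C. M. and Kourouklis, S. (1992). Hodges–Lehmann optimality of tests. *Statist. Probab. Lett.* 14.

Kirch, C. and Klein, P. (2023). Moving sum data segmentation for stochastic processes based on invariance. *Statist. Sinica* 33. arXiv:2101.04651.

Lefevere, R., Mariani, M. and Zambotti, L. (2011). Large deviations for renewal processes. *Stochastic Process. Appl.* 121. arXiv:1009.2659.

Messer, M., Kirchner, M., Schiemann, J., Roeper, J., Neininger, R. and Schneider, G. (2014). A multiple filter test for the detection of rate changes in renewal processes with varying variance. *Ann. Appl. Stat.* 8. arXiv:1303.3594.

Messer, M. and Schneider, G. (2017). The shark fin function: asymptotic behavior of the filtered derivative for point processes in case of change points. *Stat. Inference Stoch. Process.* 20. arXiv:1409.1025.

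Nikitin, Ya. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

Noonan, J. (2021). Online change-point detection for a transient change. arXiv:2104.02734.

Puhalskii, A. A. and Whitt, W. (1997). Functional large deviation principles for first-passage-time processes. *Ann. Appl. Probab.* 7.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. *Far East J. Theor. Stat.* 48. arXiv:1408.1028.

Steinebach, J. and Eastwood, V. R. (1995). On extreme value asymptotics for increments of renewal processes. *J. Statist. Plann. Inference* 45.

## A Appendix

The letter $C$ denotes positive constants that may change from line to line.

### A.1 Proof of Theorem 2.2

Outline: For (a) we keep only the constraints on the grid $c+\bar h\mathbb Z$. For (b) we show that the resulting staircase satisfies all other constraints, and we shift $W$ towards it. By symmetry we assume $\lambda_2>\lambda_1$. For $j\ge0$ define the blocks
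$$J_{1j}=(c-(j+1)\bar h,\,c-j\bar h],\qquad J_{2j}=(c+j\bar h,\,c+(j+1)\bar h].$$

*Derivation of (a).* For $j<k_i$, let $\sqrt{\bar h}Z_{1j}$ be the increment of $W$ over $J_{1j}$, and let $\sqrt{\bar h}Z_{2j}$ be that of $-W$ over $J_{2j}$. The $Z_{ij}$ are independent and standard normal.

For the window $\bar h$, the process $\Lambda+L$ equals $A-w_1Z_{10}-w_2Z_{20}$ at $c$. At the common end point of $J_{i,j-1}$ and $J_{ij}$ it equals $(Z_{i,j-1}-Z_{ij})/\sqrt2$. A miss therefore forces $Z$ into the closed convex set
$$\big\{z:\ w_1z_{10}+w_2z_{20}\ge A-Q,\quad z_{ij}\ge z_{i0}-\sqrt2jQ\ \text{ for all }i,j\big\}.$$
For $z$ in this set, choose $0\le u_i\le(z_{i0})_+$ with $w_1u_1+w_2u_2=A-Q$. Then $z_{ij}^2\ge(u_i-\sqrt2jQ)_+^2$, so $|z|\ge R$. By convexity, the set lies in a half-space at distance $R$ from the origin. This proves (a).

*Derivation of (b).* By (a), $\log\beta\le-R^2/2$, so we need a lower bound. Since $1-\alpha\le P(|L_{\bar h,c}|\le Q)$, we may assume $Q\ge Q_0$ for a constant $Q_0>0$. Fix $\varepsilon\in(0,Q_0/2)$ and put $Q'=Q-\varepsilon$. Define $R'$ like $R$, but with $Q'$ in place of $Q$ and with ceilings in place of floors. Let $(u_1,u_2)$ be its minimizer.

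Set $z_{ij}=(u_i-\sqrt2jQ')_+$ for all $j\ge0$, and
$$r=\sqrt n\lambda_1+z_{1j}\sqrt{v_1/\bar h}\ \text{ on }J_{1j},\qquad r=\sqrt n\lambda_2-z_{2j}\sqrt{v_2/\bar h}\ \text{ on }J_{2j}.$$
Let $\delta_j$ be the jump of $r$ at $c+j\bar h$. Then $\delta_0=Q'\sqrt{(v_1+v_2)/\bar h}$, and the other jumps in regime $i$ lie in $[0,Q'\sqrt{2v_i/\bar h}]$. Applying $\nabla_h$ to the primitive of $r$ gives
$$m_h(t)=\sum_{j\in\mathbb Z}\delta_j\,\big(h-|t-c-j\bar h|\big)_+ .$$
We claim that
$$0\le m_h(t)\le Q's_{h,t}\qquad\text{for all }h\in H\text{ and all }t. \tag{2}$$
At $t=c+j\bar h$ we have $m_h=\delta_jh$, and at $t=c\pm h$ we have $m_h\le\delta_{\pm1}h$. Since $h\le\bar h$, inequality (2) holds at these points. Between two neighboring such points, $m_h$ is convex and $s_{h,t}$ is concave. This proves (2).

Since $u_i\le A/w_i$, all $m_h$ vanish outside a union $J$ of at most $CA$ blocks. Let $\mathcal S$ be the set of paths $W$ for which $|L_{h,t}|\le Q_h$ everywhere and $|L_{h,t}|\le\varepsilon$ for $t\in J$. Put $\varphi(t)=\int_0^t(r-\sqrt n\lambda)/\sqrt v$, so that $\int_0^T(\varphi')^2\le R'^2$.

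By (2), the event $W-\varphi\in\mathcal S$ implies a miss. As $\mathcal S$ is symmetric, the Cameron–Martin formula and Jensen's inequality give
$$\beta\ge e^{-R'^2/2}\,P(W\in\mathcal S).$$

The bound $|L_{h,t}|\le\varepsilon$ holds on a given block, for all $h$, if $W$ oscillates little on that block and its two neighbors. This has probability at least $p=p(\varepsilon,H,v_1,v_2)>0$. The Gaussian correlation inequality (Royen, 2014) states that $P(K_1\cap K_2)\ge P(K_1)P(K_2)$ for symmetric convex sets under a centered Gaussian law. We apply it at finitely many times and pass to the limit by path continuity. This yields
$$P(W\in\mathcal S)\ge(1-\alpha)p^{CA}.$$
Since $R\ge A-Q\ge A/C$, the right hand side is $e^{-o(R^2)}$.

It remains to compare $R'$ with $R$. The positive numbers $u-jq$ in $\Psi_k$ have mean at least $u/2$. Their sum of squares is thus at least $u/2$ times their sum, which means $u\,\partial_u\Psi_k\le4\Psi_k$. For $\rho\ge1$ it follows that
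$$\Psi_k(\rho u,q/\rho)=\rho^{-2}\Psi_k(\rho^2u,q)\le\rho^6\Psi_k(u,q).$$
Also $\Psi_{k+1}\le(1+1/k)\Psi_k$. Take $\rho=\max\{Q/Q',(A-Q')/(A-Q)\}$ and rescale the minimizer for $R$. This gives $R'^2\le(1+o(1))\rho^6R^2$. Since $\limsup\rho\le Q_0/(Q_0-\varepsilon)$, letting $\varepsilon\downarrow0$ completes the proof. $\square$

### A.2 Two lemmas on renewal processes

From now on (C) is assumed. Let $\Omega_M$ be the event that each $\Phi_i$ has at most $Mn$ events in $(0,nT]$. By Markov's inequality,
$$P(\Omega_M^c)\le\sum_{i=1}^2e^{nT+Mn\psi_i(-1)}. \tag{3}$$
As $\psi_i(-1)<0$, this decays at any prescribed exponential rate if $M$ is large.

Consider a partition of $(0,T]$ into $K$ intervals of lengths $\ell_j$, with $c$ among the end points. Let $i(j)$ be the regime of interval $j$. The *slope vector* of a function consists of its increments over the intervals, divided by their lengths. For $\theta_j\in\Theta_{i(j)}$ put
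$$\mathcal L_\theta(x)=\sum_j\ell_j\big(\theta_j-x_j\psi_{i(j)}(\theta_j)\big).$$
If we identify $x$ with a profile, then $\sup_\theta\mathcal L_\theta(x)=\mathcal I(x)$.

**Lemma A.1.** *The slope vector $x^{(n)}$ of $f_n$ satisfies $P(\mathcal L_\theta(x^{(n)})\ge y)\le e^{-ny+o(n)}$ for every such $\theta$ and every $y$.*

**Proof.** Prescribe the counts $m_1,\dots,m_K$ of $\Phi_i$ in the $K$ intervals stretched by $n$. Put $\theta_j'=\theta_j$ if $i(j)=i$, and $\theta_j'=0$ otherwise. Let $\theta^+=\max_j\theta_j'\ge0$.

The counts determine the indices of the $(m_j-1)_+$ life times with both end points in interval $j$. They also determine the indices of the at most $K+1$ other life times that cover the rest of $(0,nT]$. Let $Y$ be the sum of all these life times, weighted by $\theta_j'$ in the first case and by $\theta^+$ in the second.

If the prescribed counts occur, then $Y\ge n\sum_j\ell_j\theta_j'$. Moreover $\mathbb Ee^Y\le C\exp\big(\sum_jm_j\psi_i(\theta_j')\big)$, with $C$ independent of $n$ and of the counts. By Markov's inequality and independence, each joint configuration of counts of $\Phi_1,\Phi_2$ with observed slope vector $x$ has probability at most $Ce^{-n\mathcal L_\theta(x)}$. On $\Omega_M$ there are only polynomially many configurations, so (3) finishes the proof. $\square$

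**Lemma A.2.** *Let $r$ be a profile with primitive $f$, with $c$ among the end points of its steps. Suppose that each step in regime $i$ has a value in $U_i$. If (P) holds, we also allow steps with value zero, called pauses. Put*
$$\mathcal J=\int_{(0,c]\cap\{r>0\}}I_1(r)+\int_{(c,T]\cap\{r>0\}}I_2(r)+B\,|\{r=0\}|,$$
*where the last term is omitted if there are no pauses. For every $\varepsilon>0$ there are events of probability at least $e^{-n\mathcal J-o(n)}$ on which, for large $n$:*

*(i) $\sup_t|f_n(t)-f(t)|\le\varepsilon/\sqrt n$;*

*(ii) for each pause $(a,b]$, the interval $(na+\varepsilon\sqrt n,\,nb-\varepsilon\sqrt n)$ contains no event;*

*(iii) if there are no pauses, $\hat s_{h,t}\ge\kappa\sqrt n$ for all $h,t$, where $\kappa>0$ does not depend on $\varepsilon$.*

**Proof.** Let $r_i$ equal $r$ in regime $i$ and $\lambda_i$ on the rest of $[0,T+1]$. We define a law $\tilde P$ with independent life times by going through the steps of $r_i$ from left to right.

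- A step of length $\ell$ and value $x>0$ receives the next $\lfloor n\ell x\rfloor$ life times of $\Phi_i$. They get the tilted law with mean $1/x$.
- A pause of length $\ell$ receives the next single life time. It gets the uniform law on $[n\ell,n\ell+1]$.

All later life times keep their law.

The number of expected event times of $\Phi_i$ up to $nt$ is $n\int_0^tr_i+O(1)$, uniformly in $t$. Apply Donsker's theorem to each of the finitely many independent stretches of identically distributed life times. For every $\varepsilon'>0$, with $\tilde P$-probability bounded away from zero, all assigned event times lie within $\varepsilon'\sqrt n$ of their expectations. Since $r_i$ is bounded, this implies (i) and (ii) if $\varepsilon'$ is small.

Suppose there are no pauses. By (i), each window half contains between $b_1n$ and $b_2n$ complete life times, where $b_1,b_2>0$ do not depend on $\varepsilon$. Cut each stretch into groups of $\lfloor\eta n\rfloor$ consecutive life times. For small fixed $\eta$, each window half contains a whole group.

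The number of groups is bounded. Hence, with $\tilde P$-probability tending to one, each group has a sum of squared deviations from its own mean of at least $b_3n$, for some $b_3>0$. Then $\hat\sigma^2\ge b_3/b_2$ and $\hat\mu\le\bar h/b_1$ in every window half. This gives (iii).

Finally, the tilted life times contribute to $\log(d\tilde P/dP)$ a sum with $\tilde P$-variance $O(n)$. Its mean is $n$ times the two integrals in $\mathcal J$, up to $O(1)$. By (P), a pause of length $\ell$ contributes at most $B(n\ell+1)$. So $\log(d\tilde P/dP)\le n\mathcal J+n^{2/3}$ with $\tilde P$-probability tending to one. The intersection of all these events has $\tilde P$-probability bounded away from zero, and therefore the claimed probability under $P$. $\square$

If $\lambda_1=\lambda_2$ and $r=\lambda_1$, then $\tilde P=P$. The same proof thus shows that all three versions of the MFT considered here are valid.

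### A.3 Proof of Theorem 3.3

*Derivation of the lower bound.* Let $r$ be invisible with $\mathcal I(r)<\infty$. For $\delta\in(0,1)$, the profile $(1-\delta)r+\delta\lambda_1$ is invisible and takes its values in $U_i$ in regime $i$. By convexity, its cost is at most $\mathcal I(r)+C\delta$.

On the events of Lemma A.2 for this profile, $n|\nabla_hf_n|\le4\varepsilon\sqrt n$ and $\hat s\ge\kappa\sqrt n$. For small $\varepsilon$ and large $n$, none of the three tests rejects. Hence
$$\beta^{(n)}\ge e^{-nE(H)-o(n)} \tag{4}$$
for $D$, for $G$ and for the test of Theorem 4.1(c). Condition (W) was not used.

*Derivation of the upper bound.* Put $E'=E(\{g\})$ in the commensurable case, and $E'=E_*$ otherwise. A profile invisible for $\{g\}$ has a primitive that is affine along progressions of step $g$. It is thus invisible for $H$, so $E'\ge E(H)$ in both cases. We show that for every $y<E'$ there is $\varepsilon>0$ with
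$$P\Big(\max_{h\in H}\sup_{t\in\tau_h}|\nabla_hf_n(t)|\le\varepsilon\Big)\le e^{-ny+o(n)}. \tag{5}$$

In the commensurable case, use the partition with end points $(\{0,c,T\}+g\mathbb Z)\cap[0,T]$. Let $\mathcal K$ be the set of profiles on this partition that are invisible for $\{g\}$. In the other case, use the end points $0,c,T$, and let $\mathcal K$ be the set of constant profiles.

If $f$ is as in Lemma 3.2, its slope vector lies in $\mathcal K$. To see this in the commensurable case, apply $\nabla_g$ to the linear interpolation of $f$. The result is affine between the partition points in $\tau_g$, and it vanishes at these points, which include $g$ and $T-g$.

Choose $M$ so large that (3) is $O(e^{-ny})$. The set $\{x\in\mathcal K:\sum_j\ell_jx_j\le2M\}$ is compact, and $\mathcal I>y$ on it. It is therefore covered by a finite union $\mathcal O$ of open sets $\{\mathcal L_\theta>y\}$.

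For small $\varepsilon$, every nondecreasing $f$ with $f(0)=0$, $f(T)\le2M$ and $\max_h\sup|\nabla_hf|\le\varepsilon$ has its slope vector in $\mathcal O$. Otherwise, take counterexamples with $\varepsilon\to0$. By Helly's selection theorem a subsequence converges at every point. The limit satisfies the assumptions of Lemma 3.2, but its slope vector lies outside $\mathcal O$, a contradiction. Lemma A.1 now gives (5).

A miss by $D$ implies $|\nabla_hf_n|\le C/\sqrt n$ for all $h,t$. So (4) and (5) prove the convergence, and also that $E'=E(H)$. $\square$

### A.4 Proof of Theorem 3.4

*Derivation of (a).* Let $\tilde P$ be the law under which all life times of both processes are tilted to mean $1/x_*$. It belongs to the null hypothesis. The unobserved past of $\Phi_2$ must be kept out of the likelihood ratio.

Let $\gamma_n$ be the waiting time from $nc$ to the next event of $\Phi_2$. Fix $\delta>0$, and let $Z_n$ consist of three independent parts:

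- the first $\lceil n(x_*c+\delta)\rceil$ life times of $\Phi_1$;
- the variable $\gamma_n$;
- the following $\lceil n(x_*(T-c)+\delta)\rceil$ life times of $\Phi_2$.

With $\tilde P$-probability tending to one, the two groups of life times sum to more than $nc$ and $n(T-c)$, respectively. On this event $Z_n$ determines the data. With $\tilde P$-probability tending to one, their log likelihood ratio is also at most $n(E_*+C\delta)$.

For life times with a density and finite mean $\mu$, the forward recurrence time converges in total variation to the law with density $P(\xi>y)/\mu$ (Asmussen, 2003, Chapter VII). The limits for $\gamma_n$ under $P$ and $\tilde P$ are equivalent, because tilting preserves the support.

The set on which the likelihood ratio of $\gamma_n$ exceeds $n$ has $P$-probability at most $1/n$. Its probability thus tends to zero under the first limit law, hence under the second, and hence under $\tilde P$.

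By validity, there is therefore an event determined by $Z_n$, with $\tilde P$-probability bounded away from zero, on which the test accepts and the likelihood ratio of $Z_n$ is at most $ne^{n(E_*+C\delta)}$. Changing the measure and letting $\delta\downarrow0$ proves (a).

*Derivation of (b).* By Theorem 3.3, $E(H)=E(\{g\})$. A profile $r$ invisible for $\{g\}$ has the same average $x$ on all cells $(c+jg,c+(j+1)g]$ contained in $[0,T]$. Jensen's inequality gives
$$\mathcal I(r)\ge g\lfloor c/g\rfloor I_1(x)+g\lfloor(T-c)/g\rfloor I_2(x).$$
This proves the stated inequality, and it gives $E(H)=E_*$ if $c,T\in g\mathbb Z$.

Conversely, let $E(H)=E_*$. For each $g$-periodic step function $p$ and small $|s|$, the profile $x_*+sp$ is invisible. Its cost must therefore have derivative zero at $s=0$.

Let $\nu_1(u)$ and $\nu_2(u)$ count the points of $u+g\mathbb Z$ in $(0,c)$ and in $(c,T)$. Since $p$ is arbitrary, $\nu_1I_1'(x_*)+\nu_2I_2'(x_*)=0$ almost everywhere. So $\nu_2$ is a positive multiple of $\nu_1$.

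If $c\notin g\mathbb Z$, then $\nu_1$ drops by one as $u$ passes $c$, while $\nu_2$ does not drop. This is impossible. Hence $c\in g\mathbb Z$ and $\nu_1$ is almost everywhere constant. The same is then true of $\nu_2$, which forces $T\in g\mathbb Z$.

*Derivation of (c).* Sufficiency follows from Theorem 3.3. Let $a+b>T/2$. We look for a function $\varphi$ on $\Gamma=a\mathbb Z+b\mathbb Z$, supported on the points $ia+jb\in(0,T)$ with $|i|\le N$, such that $\nabla_h\varphi=0$ on $\Gamma\cap\tau_h$ for $h=a,b$.

By the equidistribution of $(ia/b)_i$ modulo one, there are $2NT/b+o(N)$ unknowns. Only equations centered at points with $|i|\le N+1$ can be nontrivial. Their number is $2N(2T-2a-2b)/b+o(N)$, which is smaller. So for large $N$ there is a nonzero solution.

Let $\chi$ be a tent function centered at zero, and put $f(t)=\sum_{\gamma\in\Gamma}\varphi(\gamma)\chi(t-\gamma)$. Then
$$\nabla_hf(t)=\sum_{\gamma\in\Gamma}\nabla_h\varphi(\gamma)\,\chi(t-\gamma).$$
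Only finitely many $\gamma$ contribute, and they lie outside the closed set $\tau_h$. If $\chi$ is narrow enough, we thus have $\nabla_hf=0$ on $\tau_h$, $f(0)=f(T)=0$ and $f\not\equiv0$.

Choose $c$ with $f(c)\ne0$. The profiles $x_*+sf'$ are invisible for small $|s|$. At $s=0$ their cost has derivative $(I_1'(x_*)-I_2'(x_*))f(c)\ne0$. Hence $E(H)<E_*$, and (4) completes the proof. $\square$

### A.5 Proof of Theorem 4.1

Part (c) follows directly from (4) and (5).

*Derivation of (a).* By (4), we only need an upper bound for $\beta_G^{(n)}$. Given $y<E(H)$, choose $\varepsilon$ as in (5), and choose $M$ so that (3) is $O(e^{-ny})$.

For each $\delta>0$, the probability that some $\xi_{i,k}$ with $k\le Mn+1$ exceeds $\delta n$ decays faster than exponentially. Outside this event and on $\Omega_M$, all gaps of $\Phi^{(n)}$ have length at most $2\delta n$.

For small $\delta$, each window half then contains at least three events, and its complete life times cover at least half of it. So $\hat\mu\ge\underline h/(4M)$ and $\hat\sigma^2\le4\delta n\hat\mu$. It follows that $\hat s^2\le C\delta n^2$, with $C$ independent of $\delta$. For small $\delta$, a miss thus implies the event in (5).

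In the rest of the proof, constants depend only on $H$ and the two laws. How large $n$ must be may depend on all parameters.

*Derivation of the first inequality in (b).* We use only $G_{\bar h,c}$. Put $\delta=\frac13\min(\lambda_1,\lambda_2,|\lambda_2-\lambda_1|)$. Apply Lemma A.1 with a single small nonzero $\theta_j$ of either sign. Outside an event of probability $e^{-n/C+o(n)}$, the slopes of $f_n$ over the two window halves are within $\delta$ of $\lambda_1$ and $\lambda_2$. A miss then requires $\hat s_{\bar h,c}\ge n\delta\bar h/Q$.

Work on $\Omega_M$ with $M$ large. Let $Y_n$ be the sum of all $\xi_{i,k}>\sqrt n$ with $k\le Mn+1$. If $Y_n\le n\bar h/4$, the complete life times cover at least half of each window half, so $\hat\mu\ge1/C$. Their squares sum to at most $\bar hn^{3/2}+Y_n^2$. Hence $\hat s_{\bar h,c}^2\le C(n^{3/2}+Y_n^2)$.

As $Q\ge1$, a miss requires $Y_n\ge n/(CQ)$ in either case. Fix $\theta>0$ in $\Theta_1\cap\Theta_2$. Dominated convergence gives $\mathbb E\exp(\theta\xi_{i,1}1_{\{\xi_{i,1}>\sqrt n\}})\to1$, so $\mathbb Ee^{\theta Y_n}=e^{o(n)}$. Markov's inequality gives the claim.

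*Derivation of the last inequality in (b).* Outline: One long pause does not suffice in general, because it disturbs the counts before it enters the estimator. We place pauses throughout the record, with lengths that decay geometrically away from $c$. Each pause is then masked by its neighbors, and the total cost is bounded in $T$.

Choose $\eta_0\in(0,1/2]$ so that the compact interval $V=[\min\lambda_i,\ \max\lambda_i/(1-\eta_0)]$ lies in $U_1\cap U_2$. We use three parameters $0<d\le\underline h/4$, $0<\eta\le\eta_0$ and $\ell\ge0$. The constants below do not depend on them.

Let $r_0$ equal $\lambda_1$ to the left of $c-\ell$ and $\lambda_2$ to the right of $c+\ell$, and let it be linear in between. Put
$$\omega(t)=\exp\big(-(|t-c|-\ell)_+/\bar h\big).$$
Over a distance of $2\bar h$, this weight changes by a factor of at most $e^2$.

For the cell $(c+jd,c+(j+1)d]$, let $\bar r_j$ be the average of $r_0$, and let $\omega_j$ be the value of $\omega$ at the midpoint. Set $r=0$ on a central pause of length $\eta d\omega_j$, and $r=\bar r_j/(1-\eta\omega_j)$ on the rest of the cell. The positive values of $r$ lie in $V$. We apply Lemma A.2 to the restriction of $r$ to $[0,T]$.

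We first bound the cost. Each $I_i$ is Lipschitz on $V$ and vanishes at $\lambda_i$. On the pauses, $|r-\lambda|\ge\min\lambda_i$. Hence
$$\mathcal J\le C\int|r-\lambda|\le C\Big(\eta\int_{\mathbb R}\omega+\ell\Big)\le C(\eta+\ell). \tag{6}$$

Next we bound the numerator of $G$. The functions $r$ and $r_0$ have the same integral over each cell. So $r_0$ has a primitive $f_0$ that agrees with the primitive $f$ of $r$ at all cell end points.

Over a cell, the integral of $|r-\bar r_j|$ is at most $C\eta d\omega_j$. That of $|r_0-\bar r_j|$ is at most $C/(1+\ell)$, and it vanishes unless the cell meets $[c-\ell,c+\ell]$. Also $|\nabla_hf_0(t)|\le C/(1+\ell)$, and this term vanishes for $|t-c|>\ell+h$. Together with Lemma A.2(i), for large $n$ and all $h,t$,
$$|\nabla_hf_n(t)|\le C\omega(t)\Big(\eta d+\frac1{1+\ell}\Big). \tag{7}$$

For the denominator, note that each window half contains at least $h/d-2\ge h/(2d)$ whole cells. By Lemma A.2(i), it contains between $n/C$ and $Cn$ events, so $\hat\mu\le C$. By (i) and (ii), each of these cells contains a complete life time of length at least $n\eta d\omega_j/2$. For large $n$ it follows that
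$$\hat\sigma^2\ge\frac1{Cn}\cdot\frac1d\,\big(n\eta d\,\omega(t)\big)^2,\qquad\text{and so}\qquad\hat s_{h,t}\ge\frac{n\eta\sqrt d\,\omega(t)}C. \tag{8}$$

The weight $\omega(t)$ cancels in the quotient of (7) and (8). Thus there is a constant $C_1$ such that, for all $h,t$,
$$|G_{h,t}|\le C_1\Big(\sqrt d+\frac1{(1+\ell)\eta\sqrt d}\Big).$$
Fix $d$ with $C_1\sqrt d\le1/2$. Put $y=2C_1/(Q\sqrt d)$, $\eta=\min(y,\eta_0)$ and $\ell=y/\eta-1$. Then $|G_{h,t}|\le1/2+Q/2\le Q_h$ for all $h,t$, so the change is missed. Moreover $\eta+\ell\le y+y/\eta_0\le C/Q$. By (6) and Lemma A.2,
$$\beta_G^{(n)}\ge e^{-Cn/Q-o(n)}.\qquad\square$$
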